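\documentclass{amsart}
\usepackage{amsthm, amssymb, amsfonts, enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fp}{\mathbb{F}_p}
\newcommand{\zp}{\mathbb{Z}_p}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\lk}{lk}

\begin{document}

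\title[Sharp threshold for one-sided universality]{Sharp threshold for one-sided universality of cokernels of random $p$-adic matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cokernel of an $n\times n$ matrix over $\zp$ with independent $\al_n$-balanced entries has the Cohen--Lenstra limit above the scale $\al_n=\frac{\log n}{n}$, and it can be too large below that scale. We ask when it can be too small, and we show that this question has its own sharp threshold, at $\frac1n$. If $\al_n=\frac cn$ with $c>1$, then every quotient-closed family of modules with a bounded number of generators has asymptotically at most its Cohen--Lenstra probability. This fails for every $c<1$. For $c>1$ we also show that the Cohen--Lenstra limit holds if and only if the probability of invertibility tends to $\prod_{i\ge1}(1-p^{-i})$. The same threshold appears for complex matrices with independent entries. If $c>1$ and no entry takes a value with probability above $1-\frac cn$, then the determinant takes each nonzero value with probability $o(1)$, uniformly in the value. This too fails for every $c<1$.
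\end{abstract}
\maketitle

\section{Introduction} \label{Sec1}

Fix a prime $p$. We write $\zp$ for the $p$-adic integers, $\M_n(R)$ for the $n\times n$ matrices over a ring $R$, and $\cok(A)$ for the cokernel of $A$. Given $\al\in(0,1/2]$, we call a random element of $\zp$ \emph{$\al$-balanced} if no residue class modulo $p$ has probability above $1-\al$. We call a random complex number \emph{$\al$-balanced} if no single value has probability above $1-\al$. An \emph{$\al$-balanced matrix} has independent $\al$-balanced entries, possibly with different laws. In particular, it remains $\al$-balanced when any deterministic matrix is added to it.

The Cohen--Lenstra distribution is the probability measure on finite abelian $p$-groups given by
$$
\mu(H)=\frac{c_p}{|\Aut(H)|},\qquad c_p:=\prod_{i=1}^\infty(1-p^{-i}).
$$
Friedman and Washington \cite{FW89} showed that it is the limiting law of the cokernel of a Haar-random matrix in $\M_n(\zp)$. Wood \cite{Woo19} obtained the same limit for $\al$-balanced matrices with $\al$ fixed, and Nguyen and Wood \cite{NW22} allowed $\al=\al_n$ with $n\al_n/\log n\to\infty$. The exact threshold was found by Lee \cite{Lee25} over $\fp$ and by Jung, Lee and Yu over $\zp$.

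\begin{thm} \label{thm_JLY}
(\cite[Theorem 1.5(a) and Section 5]{JLY26}) Let $A(n)\in\M_n(\zp)$ be $\frac{c\log n}{n}$-balanced. If $c>1$, then $\bP(\cok(A(n))\cong H)\to\mu(H)$ for every finite abelian $p$-group $H$. If $c=1$, this can fail.
\end{thm}

The counterexample at $c=1$ has zero columns, which make its cokernel too large. Can a balanced matrix have a cokernel that is too \emph{small}? For example, can one design a matrix which, after sparse random noise is added, is more likely to be invertible than a Haar-random matrix? Our main result says that this is asymptotically impossible once the noise changes $c>1$ entries per column on average.

A \emph{lower family} is a set of isomorphism classes of finitely generated $\zp$-modules that is closed under quotients. It is \emph{bounded} if there is an $L$ such that each member can be generated by $L$ elements. The cyclic modules form a bounded lower family, as do the groups of order at most $p^k$.

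\begin{thm} \label{main thm}
Let $c>1$ be a constant, and let $A(n)\in\M_n(\zp)$ be $\frac cn$-balanced for each $n>2c$.
\begin{enumerate}[label=(\alph*)]
\item For every bounded lower family $\mc H$,
$$
\limsup_{n\to\infty}\bP(\cok(A(n))\in\mc H)\le\mu(\mc H).
$$
In particular, $\limsup_{n\to\infty}\bP(A(n)\text{ is invertible})\le c_p$.
\item For every finite abelian $p$-group $H$,
$$
\liminf_{n\to\infty}\left(\bP(\cok(A(n))\cong H)-\frac{\bP(\cok(A(n))=0)}{|\Aut(H)|}\right)\ge0.
$$
\end{enumerate}
For every $0<c<1$ there is a sequence of $\frac cn$-balanced matrices for which both (a) and (b) are false.
\end{thm}

Thus one half of Theorem \ref{thm_JLY} survives down to $\frac1n$. In this whole range, a single number decides whether full universality holds.

\begin{cor} \label{main cor}
Let $c>1$, and let $A(n)\in\M_n(\zp)$ be $\frac cn$-balanced for each $n>2c$.
\begin{enumerate}[label=(\alph*)]
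\item The law of $\cok(A(n))$ converges to $\mu$ if and only if $\bP(A(n)\text{ is invertible})\to c_p$.
\item Let $G\ne0$ be a finite abelian $p$-group, and let $s(G)$ be its number of subgroups. Then
$$
\liminf_{n\to\infty}\bE(\#\Hom(\cok(A(n)),G))\ge s(G).
$$
If this moment converges to $s(G)$ for one such $G$, then the law of $\cok(A(n))$ converges to $\mu$.
\end{enumerate}
\end{cor}

The number $s(G)$ is the main term of the Fourier expansion in \cite[Proposition 3.1]{JLY26}. So the error term there, which can be enormous below $\frac{\log n}{n}$, is asymptotically nonnegative down to $\frac1n$. Part (a) is the analogue for balanced matrices of a conjecture of Jang, Kaplan, Lee and Yu \cite[Conjecture 1.6]{JKLY26} on Haar-random matrices with prescribed zeros. They prove their conjecture for several zero patterns. Those matrices are not balanced, so our result does not apply to them.

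Our method also gives a Littlewood--Offord theorem for determinants, with the same threshold.

\begin{thm} \label{main thm_complex}
Let $c>1$, and let $A(n)\in\M_n(\bC)$ be $\frac cn$-balanced for each $n>2c$. Then
$$
\lim_{n\to\infty}\ \sup_{w\in\bC\setminus\{0\}}\bP(\det A(n)=w)=0.
$$
For every $0<c<1$ there are $\frac cn$-balanced matrices with $\liminf_{n\to\infty}\bP(\det A(n)=1)\ge1-c$.
\end{thm}

\begin{rmk}
Sharpness refers to Theorems \ref{main thm} and \ref{main thm_complex} as stated. We do not claim that $c>1$ is necessary for one fixed family $\mc H$, or for Corollary \ref{main cor}. We do not treat the critical value $c=1$, or the symmetric and alternating models of \cite{JLY26}.
\end{rmk}

Universality has recently been extended to columns with different balancedness parameters \cite{LP26}, to partially random matrices \cite{Raj26}, and to rational canonical forms of sparse matrices \cite{She26}. In these results a typical column carries an unbounded amount of noise. At bounded degree, M\'esz\'aros \cite{Mes20} obtained Cohen--Lenstra statistics for random regular digraphs, and the ranks of various sparse models are known up to $o(n)$ \cite{CEGHR23, HMZ23} or exactly \cite{GKSS23}. Those arguments use the structure of a specific sparse random graph. Here the noise is added to an arbitrary matrix, and the moments of the cokernel can grow exponentially in $n$. We therefore use neither local graph structure nor the moment method.

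A \emph{two-point matrix} over a ring $R$ is a random matrix $(M_{ij}+t_{ij}\xi_{ij})\in\M_n(R)$, where $M_{ij}\in R$ and $t_{ij}\in R^\times$ are deterministic and the $\xi_{ij}$ are independent Bernoulli variables of mean $\frac cn$. Write $A[I^c,J^c]$ for the matrix left after deleting the rows in $I$ and the columns in $J$. Both main theorems rest on the following statement, which holds over any field.

\begin{thm} \label{main thm_minor}
For every $c>1$ there are $\delta,C>0$ with the following property. Let $A(n)$ be two-point matrices over a field, let $L\ge0$, and let $K$ be a power of $2$. Let $I,J$ be uniformly random $K$-element subsets of $\{1,\dots,n\}$, independent of each other and of $A(n)$. Then
$$
\limsup_{n\to\infty}\bP\Big(\corank A(n)\le L\ \text{ and }\ \corank A(n)[I^c,J^c]>(1-\delta)K+L\Big)\le CK^{-1/3}.
$$
\end{thm}

For $L=0$ this says that when $A(n)$ is invertible, a random $K\times K$ submatrix of its inverse usually has rank at least $\delta K$. The constant $1$ comes from the phase transition of the random digraph \cite{Kar90, Luc90}. Indeed, the support of the inverse of an invertible matrix contains a permutation, and composing this permutation with $cn$ random positions gives a digraph of mean degree $c$. There are three obstacles to making this a proof: the matrix may be singular, different paths may cancel, and percolation only controls ranks on large scales.

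To handle the first two, we replace the noise values by indeterminates and show that this changes expected ranks by only the square root of the number of noise entries. For this we border the matrix with random unit vectors, a device taken from the pinning lemma of \cite{CEGHR23} and its two-sided version in \cite{HMZ23}. To handle the third, we use the fact that one more noise entry hardly changes the law of the matrix. This gives a doubling inequality whose errors are summable over dyadic scales. Finally, we pass from ranks to cokernels by using a few columns with unusually many noise entries. Vertices of high degree play a similar role in \cite{FKSS23, GKSS23}.

Section \ref{Sec2} reduces the problem to two-point matrices and develops the linear algebra of bordering. Section \ref{Sec3} proves Theorem \ref{main thm_minor}. Section \ref{Sec4} deduces Theorem \ref{main thm} for $c>1$ and Corollary \ref{main cor}. Section \ref{Sec5} gives the examples for $c<1$, and Section \ref{Sec6} treats complex matrices.

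\section{The bordered rank} \label{Sec2}

\subsection{Setting}
We use the following conventions.
\begin{itemize}
\item We put $[n]=\{1,\dots,n\}$ and $\al=\frac cn<\frac12$. The rank of a matrix over $\zp$ is the rank of its reduction modulo $p$. The corank of a square matrix is its size minus its rank.
\item In Sections \ref{Sub23} and \ref{Sec3}, $N$ is a matrix over a field with at least $n$ rows and at least $n$ columns. Row indices $i$ and column indices $j$ are always taken from $[n]$.
\item Let $I,J$ be lists of elements of $[n]$, with repetitions allowed. Then $N[I,J]$ is the submatrix with rows $I$ and columns $J$. If $E_I$ has the standard basis vectors $e_i$ $(i\in I)$ as its columns, we set
$$
N\bd{I,J}:=\begin{pmatrix}N&E_I\\E_J^T&0\end{pmatrix}.
$$
\item The lists $I_a=(i_1,\dots,i_a)$ and $J_b=(j_1,\dots,j_b)$ are initial segments of two sequences of independent uniform elements of $[n]$, independent of everything else.
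\item Suppose $W$ is a function of independent variables, and changing the $k$-th variable changes $W$ by at most $d_k$. Then, for $w>0$,
\begin{equation} \label{eq_bdd}
\operatorname{Var}(W)\le\tfrac14\textstyle\sum d_k^2,\qquad \bP(W\le\bE W-w)\le\exp\big(-2w^2/\sum d_k^2\big).
\end{equation}
These are the bounded differences inequalities \cite[Chapters 3 and 6]{BLM13}.
\end{itemize}

\subsection{Reduction to two-point matrices}
The next lemma is the extreme point argument of \cite[Lemma 2.1]{Lee25} and \cite[Lemma 4.1]{JLY26}. Compare also the Bernoulli decompositions of \cite{AGKW09}.

\begin{lem} \label{lem_extreme}
The law of a $\frac cn$-balanced matrix over $\zp$ or $\bC$ is a mixture of laws of two-point matrices.
\end{lem}

\begin{proof}
It is enough to treat one entry. Partition the ring into finitely many measurable classes, each of probability at most $1-\al$, so that elements of different classes differ by a unit. Over $\zp$, take the residue classes. Over $\bC$, an atom of mass $1-\al$ and its complement will do. If there is no such atom, every point of the Riemann sphere has a neighborhood of mass at most $1-\al$, and compactness gives the partition.

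Sample a representative of each class from its conditional law, and condition on these representatives. It remains to choose the class. Its law lies in the polytope $\{0\le s_k\le1-\al,\ \sum s_k=1\}$. A vertex of this polytope has at most one coordinate in $(0,1-\al)$, so its nonzero coordinates are $1-\al$ and $\al$.
\end{proof}

Consequently, an upper bound for the expectation of a bounded measurable function of $A(n)$ only has to be proved for two-point matrices.

\subsection{Some lemmas} \label{Sub23}
Call a row index $i$ \emph{free} for $N$ if $e_i$ is not in the column space of $N$. Call a column index $j$ \emph{free} if $e_j^T$ is not in the row space. Let $r=\rank N$, and factor $N=PP'$, where $P$ has $r$ columns and $P'$ has $r$ rows. For non-free $i$ and $j$, write $e_i=Pa_i$ and $e_j^T=b_jP'$. Define the $n\times n$ matrix $\Gamma=\Gamma(N)$ by
$$
\Gamma_{ji}:=\begin{cases}b_ja_i&\text{if neither $i$ nor $j$ is free},\\0&\text{otherwise}.\end{cases}
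$$
This does not depend on the factorization, and $\Gamma=N^{-1}$ if $N$ is an invertible $n\times n$ matrix. A pair $(i,j)$ is \emph{linked} if $\Gamma_{ji}\ne0$. It is \emph{active} if it is linked, or $i$ is free, or $j$ is free. None of these notions changes under field extension. We write $x(N)$ and $y(N)$ for the proportions of free row and column indices in $[n]$, and $\lk(N)$ and $\act(N)$ for the proportions of linked and active pairs in $[n]^2$.

\begin{lem} \label{lem_linear}
Let $r=\rank N$.
\begin{enumerate}[label=(\alph*)]
\item If $I$ and $J$ contain no free index, then $\rank N\bd{I,J}=r+\rank\Gamma[J,I]$.
\item If no $u_s$ and no $v_s$ is free, then adding $\sum_st_se_{u_s}e_{v_s}^T$ to $N$ does not enlarge its row or column space, and it multiplies every $r\times r$ minor by $\det(\delta_{ss'}+t_s\Gamma_{v_su_{s'}})_{s,s'}$.
\item $\rank N\bd{i,j}=r+\one_{i\text{ free}}+\one_{j\text{ free}}+\one_{(i,j)\text{ linked}}$.
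\item Let $t\ne0$. If $(i,j)$ is not linked, then $\rank(N+te_ie_j^T)=r+\one_{i\text{ and }j\text{ free}}$. If it is linked, this rank is $r$ or $r-1$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), let $a$ have columns $a_i$ and let $b$ have rows $b_j$. Since $P$ is injective and $P'$ is surjective, $N\bd{I,J}$ has the same rank as $\left(\begin{smallmatrix}1_r&a\\b&0\end{smallmatrix}\right)$, namely $r+\rank(ba)$. In (b), the new matrix is $P(1_r+\sum_st_sa_{u_s}b_{v_s})P'$, and we apply Sylvester's determinant identity.

These two parts give (c) and (d) when neither index is free. By symmetry we may now assume that $i$ is free. Appending $e_i$ then raises the rank whether or not $e_j^T$ has been appended, which gives (c). If $j$ is also free, then $N+te_ie_j^T=(P\ \ e_i)\binom{P'}{te_j^T}$ has rank $r+1$. Otherwise it equals $(P+te_ib_j)P'$, which has rank $r$ because $P+te_ib_j$ is injective.
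\end{proof}

Define
$$
V_N(a,b):=\bE\rank N\bd{I_a,J_b}-\rank N,\qquad U_N(m):=V_N(m,m).
$$
The expectation is over the lists only, so these are random variables when $N$ is random.

\begin{lem} \label{lem_border}
\begin{enumerate}[label=(\alph*)]
\item Appending a column $e_i$ does not increase $x$ and does not decrease $y$, and symmetrically for rows. The function $V_N$ is nonnegative, nondecreasing, and concave in each variable.
\item $\sum_{a\ge0}\bE\lk(N\bd{I_a,\emptyset})\le1$.
\item $U_N(m+1)-U_N(m)\ge\bE\act(N\bd{I_m,J_m})$.
\item Adding a matrix of rank one changes $U_N(m)$ by at most $2$. Appending a row or column lowers $U_N(m)$ by at most $1$.
\item If $N$ is $n\times n$, then $U_N(m)\ge n(1-e^{-m/n})^2$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem_linear}(c),
\begin{equation} \label{eq_free}
\one_{j\text{ free for }N\bd{i,\emptyset}}=\one_{j\text{ free for }N}+\one_{(i,j)\text{ linked for }N}.
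\end{equation}
This gives the monotonicity of $y$, and that of $x$ is clear. The rest of (a) follows from $V_N(a+1,b)-V_N(a,b)=\bE\,x(N\bd{I_a,J_b})$ and its transpose. Averaging \eqref{eq_free} shows that the terms in (b) are the increments of $\bE\,y(N\bd{I_a,\emptyset})\in[0,1]$. Part (c) follows from Lemma \ref{lem_linear}(c), and (d) is immediate from the definition.

For (e), let $\theta=1-(1-\frac1n)^m\ge1-e^{-m/n}$. Fix a list $J$ with $k$ distinct entries, and put $r'=\rank N\bd{\emptyset,J}$. Since $\rank N\bd{[n],J}=n+k$, some $n+k-r'$ of the vectors $e_i$ are independent modulo the column space of $N\bd{\emptyset,J}$. Each of their indices occurs in $I_m$ with probability $\theta$. Hence
$$
\bE\rank N\bd{I_m,J}\ge(1-\theta)r'+\theta(n+k)\ge\rank N+\theta k.
$$
For $J=J_m$ we have $\bE k=\theta n$, which proves (e).
\end{proof}

\section{Corank of a random minor} \label{Sec3}

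Fix nonzero field elements $t_{ij}$ for $i,j\in[n]$. Let $(u_s,v_s)$, $s\ge1$, be independent uniform elements of $[n]^2$, which we call \emph{steps}. Let $z_1,z_2,\dots$ be indeterminates. Put
$$
N_\tau:=N+\sum_{s=1}^\tau t_{u_sv_s}e_{u_s}e_{v_s}^T,\qquad N^z_S:=N+\sum_{s\in S}z_se_{u_s}e_{v_s}^T,\qquad N^z_\tau:=N^z_{[\tau]}.
$$
Adding steps commutes with bordering. No constant in this section depends on the field, on $N$, or on the $t_{ij}$.

\subsection{Proof of Theorem \ref{main thm_minor}: Indeterminate steps}
Loops count as directed cycles throughout.

\begin{lem} \label{lem_acyclic}
Let $\Gamma$ be any $n\times n$ matrix, and let $m\le\tau$. Form the digraph on $[\tau]$ with an edge $s\to s'$ whenever $\Gamma_{v_{s'}u_s}\ne0$. The probability that it has no directed cycle is at most
$$
\bP\big(\Gamma[J_m,I_\tau]\text{ has at most $m$ nonzero columns}\big).
$$
\end{lem}

\begin{proof}
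Realize the steps as $(i_s,j_{\pi(s)})$, where $\pi$ is an independent uniform permutation of $[\tau]$. Condition on $I_\tau$ and $J_\tau$, and reveal the pairing $\pi$ in stages. At each stage, choose the least unpaired $s$ such that $\Gamma_{j_li_s}=0$ for every unpaired $l$. If there is none, choose the least unpaired $s$. Then reveal $\pi(s)$.

The revealed value is always uniform among the unpaired $l$. So the set $\Lambda$ of indices $l$ left after $\tau-m$ stages is a uniform $m$-element set, independent of the two lists. If the digraph is acyclic, then each of its nonempty induced subgraphs has a sink, so the first rule applies at every stage. In that case $\Gamma[(j_l)_{l\in\Lambda},I_\tau]$ has at least $\tau-m$ zero columns. This matrix has the law of $\Gamma[J_m,I_\tau]$.
\end{proof}

\begin{prop} \label{prop_generic}
For an integer $q\ge2$ and $0<\eta\le1$, there is $\rho>0$ such that the following holds for all $m$ large in terms of $q$ and $\eta$. If $qU_N(m)\ge(1+\eta)m$ and $\tau=qm$, then $\bE\act(N^z_{\tau-1})\ge\rho$.
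\end{prop}

\begin{proof}
Let $S_0$ be the set of $s\in[\tau]$ such that $(u_s,v_s)$ is active for $N^z_{[\tau]\setminus\{s\}}$. Then $\bE|S_0|=\tau\,\bE\act(N^z_{\tau-1})$. We claim that the event $S_0=S$ implies the following, where $\Gamma=\Gamma(N^z_S)$:
\begin{enumerate}[label=(\roman*)]
\item for $s\notin S$, neither $u_s$ nor $v_s$ is free for $N^z_S$;
\item the digraph on $[\tau]\setminus S$ with an edge $s\to s'$ whenever $\Gamma_{v_{s'}u_s}\ne0$ is acyclic.
\end{enumerate}
Let $r=\rank N^z_\tau$ and $s\notin S$. By Lemma \ref{lem_linear}(b), the matrices $N^z_{[\tau]\setminus\{s\}}$ and $N^z_\tau$ have the same row space, column space and $r\times r$ minors. Hence $u_s$ and $v_s$ are not free for $N^z_\tau$, and no $r\times r$ minor of $N^z_\tau$ involves $z_s$. This holds for every $s\notin S$, so $N^z_S$ has rank $r$ and the same $r\times r$ minors as $N^z_\tau$. These minors determine the row and column spaces of a matrix of rank $r$, which proves (i). Now Lemma \ref{lem_linear}(b) gives
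$$
\det(\delta_{ss'}+z_s\Gamma_{v_su_{s'}})_{s,s'\notin S}=1.
$$
Since $\Gamma$ involves no $z_s$ with $s\notin S$, every nonempty principal minor of $(\Gamma_{v_su_{s'}})_{s,s'\notin S}$ vanishes. A shortest directed cycle has no chord and would give a nonzero principal minor. This proves (ii).

Put $\sigma=\frac{\eta}{8q}\le\frac1{16}$, and choose $0<\zeta\le\sigma$ so small that $(eq/\zeta)^\zeta\le e^{\sigma^2}$. We show that
\begin{equation} \label{eq_S}
\bP(S_0=S)\le e^{-4\sigma^2m}\quad\text{for every $S\subseteq[\tau]$ with }|S|\le\zeta m.
\end{equation}
Condition on the steps in $S$. This fixes $N^z_S$ and $\Gamma$, and at least $m$ independent steps remain. If $x(N^z_S)\ge\sigma$ or $y(N^z_S)\ge\sigma$, then (i) has probability at most $e^{-\sigma m}\le e^{-4\sigma^2m}$.

Otherwise, $I_m$ and $J_m$ together contain at most $2\sigma m$ free indices on average. Deleting them and using Lemmas \ref{lem_linear}(a) and \ref{lem_border}(d), we get
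$$
\bE\rank\Gamma[J_m,I_m]\ge U_{N^z_S}(m)-2\sigma m\ge U_N(m)-4\sigma m\ge\left(1+\frac\eta2\right)\frac mq.
$$
Split $\Gamma[J_m,I_\tau]$ into $q$ square blocks, and let $W$ be the sum of their ranks. Then $\bE W\ge(1+\frac\eta2)m$, and $W$ is at most the number of nonzero columns. Apply Lemma \ref{lem_acyclic} to the $\tau-|S|$ remaining steps. It shows that (ii) has probability at most
$$
\bP(W\le m+|S|)\le\bP\big(W\le\bE W-\tfrac{\eta m}{4}\big).
$$
Changing one entry of $I_\tau$ changes $W$ by at most $1$, and changing one entry of $J_m$ changes it by at most $q$. By \eqref{eq_bdd}, the last probability is at most $\exp(-\eta^2m/(16q^2))=e^{-4\sigma^2m}$. This proves \eqref{eq_S}.

There are at most $(eq/\zeta)^{\zeta m}\le e^{\sigma^2m}$ sets $S$ in \eqref{eq_S}. So $\bP(|S_0|>\zeta m)\ge\frac12$ for large $m$, and we may take $\rho=\zeta/(2q)$.
\end{proof}

\subsection{Proof of Theorem \ref{main thm_minor}: Large scales}
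We now substitute the true values for the indeterminates.

\begin{lem} \label{lem_compare}
We have $\rank N_\tau\le\rank N^z_\tau$ and $\bE(\rank N^z_\tau-\rank N_\tau)\le2\sqrt\tau$.
\end{lem}

\begin{proof}
Specialization cannot raise the rank. For the second claim, let $h=\lceil\sqrt\tau\rceil$, choose $a$ uniformly from $\{0,\dots,h-1\}$, and replace $N$ by $N\bd{I_a,\emptyset}$. This changes the difference of the ranks by at most $h-1$.

Substitute $z_s=t_{u_sv_s}$ for $s=1,\dots,\tau$ in turn. By Lemma \ref{lem_linear}(d), the $s$-th substitution lowers the rank by at most one. It does so only if $(u_s,v_s)$ is linked for the current matrix with the $s$-th term omitted. That matrix is independent of $(u_s,v_s)$, and it has the form $N'\bd{I_a,\emptyset}$ with $N'$ independent of $a$ and the list. By Lemma \ref{lem_border}(b), the pair is linked with probability at most $1/h$. The expected difference is therefore at most $h-1+\tau/h\le2\sqrt\tau$.
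\end{proof}

\begin{prop} \label{prop_jump}
For an integer $q\ge2$ and $0<\eta\le1$, there is $0<\delta'\le1$ with the following property. Suppose that $qU_N(m)\ge(1+\eta)m$, and let $m'$ be the largest power of $2$ not exceeding $m^{2/3}$. Then
$$
\bP\big(U_{N_{qm}}(m')<\delta'm'\big)=O_{q,\eta}(m^{-1/3}).
$$
\end{prop}

\begin{proof}
Let $m$ be large and $\tau=qm$. By Lemma \ref{lem_border}(d), every matrix $N\bd{I_k,J_k}$ with $k<m'$ satisfies the hypothesis of Proposition \ref{prop_generic} with $\eta/2$ in place of $\eta$. Let $\rho\le1$ be the resulting constant. Summing Lemma \ref{lem_border}(c) over $k<m'$ gives $\bE\,U_{N^z_{\tau-1}}(m')\ge\rho m'$.

Apply the first claim of Lemma \ref{lem_compare} to $N$ and the second to $N\bd{I_{m'},J_{m'}}$, and then add the last step. We obtain
$$
\bE\,U_{N_\tau}(m')\ge\rho m'-2\sqrt\tau-2\ge\tfrac23\rho m'.
$$
Changing one step changes $U_{N_\tau}(m')$ by at most $4$, so its variance is at most $4\tau$. Chebyshev's inequality gives the result with $\delta'=\rho/3$.
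\end{proof}

For the rest of this section fix $c>1$, and let $M$ be an $n\times n$ matrix. Put $\beta=\frac{\al}{1-\al}$. Let $T$ be an independent Poisson variable of mean $\lambda=n^2\beta\ge cn$, and let
$$
B:=M_T
$$
be the matrix obtained from $M$ after $T$ steps.

\begin{cor} \label{cor_meso}
There are $\delta_2=\delta_2(c)>0$ and powers of two $m_2=m_2(n)$ with $m_2\to\infty$ and $m_2=O(n^{4/9})$, such that $\bP(U_B(m_2)\ge\delta_2m_2)\to1$.
\end{cor}

\begin{proof}
Fix $1<c'<c$. Since $q^2(1-e^{-c'/q})^2\to c'^2$ as $q\to\infty$, we can choose $q_0\ge2$ with $q_0^2(1-e^{-c'/q_0})^2>c'$. Put $m_0=\lfloor c'n/q_0\rfloor$. By Lemma \ref{lem_border}(e), there is $0<\eta\le1$ such that, for large $n$, every $n\times n$ matrix $N$ satisfies $q_0U_N(m_0)\ge(1+\eta)m_0$.

By Proposition \ref{prop_jump}, after $q_0m_0$ steps from any $n\times n$ matrix we have $U(m_1)\ge\delta_1m_1$ with probability $1-o(1)$, where $m_1=m_0'$ and $\delta_1\in(0,1]$ is a constant. Apply the proposition again with $q_1=\lceil2/\delta_1\rceil$ and $\eta=1$. After $q_1m_1$ further steps we have $U(m_2)\ge\delta_2m_2$ with probability $1-o(1)$, where $m_2=m_1'$.

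The two rounds use at most $c'n+O(n^{2/3})$ steps, which is less than $T$ with probability $1-o(1)$. We condition on $T$ and use the last of the $T$ steps for these rounds.
\end{proof}

\subsection{Proof of Theorem \ref{main thm_minor}: Small scales}
Each use of Proposition \ref{prop_jump} worsens the constant, so it cannot be iterated down to a bounded scale. Below $\sqrt n$ we can use a more accurate inequality. Let $\mc L$ be the event $\corank B\le L$, and write $w_+=\max(w,0)$.

\begin{prop} \label{prop_double}
For every $m\ge1$,
$$
\bE\left(\one_{\mc L}\left(\frac{U_B(2m)}{2m}-\frac{U_B(m)}{m}\right)_+\right)\le7m^{-1/3}+(m+L)^{1/2}n^{-1/4}.
$$
\end{prop}

\begin{proof}
For $a\ge0$, consider $\Phi=\max(\rank B\bd{I_a,J_m}-n,\,-L)$, which takes values in $[-L,m]$. The total variation distance between $T$ and $T+1$ is $\frac12\bE|T/\lambda-1|\le n^{-1/2}$. So one additional step changes $\bE\Phi$ by at most $(m+L)n^{-1/2}$.

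By Lemma \ref{lem_linear}(d), the additional step lowers $\Phi$ only if it is linked for $B\bd{I_a,J_m}$, and then by at most one. On $\mc L$, it raises $\Phi$ whenever both of its indices are free. Hence
$$
\bE\big(\one_{\mc L}\,x(B\bd{I_a,J_m})\,y(B\bd{I_a,J_m})\big)\le\bE\lk(B\bd{I_a,J_m})+(m+L)n^{-1/2}.
$$
Put $h=\lceil m^{2/3}\rceil\le m$, $B'=B\bd{I_{m+h},J_m}$ and $B''=B\bd{I_m,J_m}$. Averaging over $m\le a<m+h$ and using Lemma \ref{lem_border}(a) and (b), we find
\begin{equation} \label{eq_xy}
\bE\big(\one_{\mc L}\,x(B')\,y(B'')\big)\le h^{-1}+(m+L)n^{-1/2}.
\end{equation}

Now condition on $B$, and write $V=V_B$ and $U=U_B$. By concavity and nonnegativity in each variable,
\begin{equation} \label{eq_concave}
\tfrac12U(2m)\le\min\big(V(2m,m),V(m,2m)\big).
\end{equation}
Let $X=V_{B'}(m,0)$ and $Y=V_{B''}(0,m)$. Concavity also gives $X\le m\,x(B')$ and $Y\le m\,y(B'')$. The conditional means are
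$$
\bE(X\mid B)=V(2m+h,m)-V(m+h,m)\ge V(2m,m)-U(m)-h,\qquad \bE(Y\mid B)=V(m,2m)-U(m).
$$
Each of $X$ and $Y$ depends on at most $3m$ independent indices, and changes by at most $2$ when one index changes. So each has conditional variance at most $3m$. Together with \eqref{eq_concave}, this yields
\begin{align*}
\tfrac12U(2m)-U(m)&\le h+\min\big(\bE(X\mid B),\bE(Y\mid B)\big)\\
&\le h+2\sqrt{3m}+\bE(\min(X,Y)\mid B)\\
&\le h+2\sqrt{3m}+m\,\bE\big(\sqrt{x(B')y(B'')}\ \big|\ B\big).
\end{align*}
The last expression is nonnegative. Divide by $m$, integrate over $\mc L$, and apply the Cauchy--Schwarz inequality with \eqref{eq_xy}. The result follows because $h/m+2\sqrt{3/m}+h^{-1/2}\le7m^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm_minor}]
Take $M$ and $t_{ij}$ from the definition of $A(n)$. Sum Proposition \ref{prop_double} over $m=K,2K,\dots,m_2/2$. Since $m_2^{1/2}n^{-1/4}=O(n^{-1/36})$, we obtain
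$$
\bE\left(\one_{\mc L}\left(\frac{U_B(m_2)}{m_2}-\frac{U_B(K)}{K}\right)_+\right)\le35K^{-1/3}+o(1).
$$
By Corollary \ref{cor_meso} and Markov's inequality,
$$
\bP\big(\mc L\text{ and }U_B(K)<\delta_2K/2\big)\le70\delta_2^{-1}K^{-1/3}+o(1).
$$
Given $B$, the variance of $\rank B\bd{I_K,J_K}$ is at most $K/2$. With $\delta=\delta_2/4$, Chebyshev's inequality therefore gives
$$
\bP\big(\mc L\text{ and }\rank B\bd{I_K,J_K}<n-L+\delta K\big)\le O_c(K^{-1/3})+o(1).
$$
With probability $1-o(1)$, neither list has a repeated entry. The lists then form uniform $K$-element sets $I$ and $J$, and row and column operations give
$$
\rank B\bd{I,J}=2K+\rank B[I^c,J^c]=n+K-\corank B[I^c,J^c].
$$
This proves the theorem with $B$ in place of $A(n)$.

Finally, the numbers of steps at the $n^2$ positions are independent Poisson variables of mean $\beta$. Conditioned on all of them being at most $1$, they are independent Bernoulli variables of mean $\frac{\beta}{1+\beta}=\al$, so $B$ has the law of $A(n)$. The conditioning event has probability $((1+\beta)e^{-\beta})^{n^2}\to e^{-c^2/2}$. Conditioning therefore only changes the constant $C$.
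\end{proof}

\section{The cokernel} \label{Sec4}

\subsection{Heavy columns} \label{Sub41}
Let $A=A(n)$ be two-point matrices over $\zp$ or $\bC$, with $c>1$. Let $I,J$ be random $K$-element sets as in Theorem \ref{main thm_minor}. For a constant $D\ge1$ and large $n$, form $A'$ from $A$ by replacing each $\xi_{ij}$ with $j\in J$ by a new independent Bernoulli variable of mean $D\al$. Then $A'[I^c,J^c]=A[I^c,J^c]$, and $I$ is independent of $(A',J)$.

\begin{prop} \label{prop_heavy}
\begin{enumerate}[label=(\alph*)]
\item For fixed $K$ and $D$, the total variation distance between the laws of $A$ and $A'$ tends to $0$.
\item Let $L\ge0$, $r\ge1$ and $\ep>0$. Every infinite set of values of $n$ has an infinite subset along which, for some $K$ and every fixed $D$,
$$
\limsup_{n\to\infty}\bP\big(\corank A'\le L\text{ and }\corank A'[I^c,J^c]>K-r\big)\le\ep.
$$
\end{enumerate}
\end{prop}

\begin{proof}
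(a) Given $J$, the density of the new Bernoulli array with respect to the old one is a product $\prod_{j\in J}\Lambda_j$. Under the old law the $\Lambda_j$ are independent, with mean $1$ and
$$
\bE\Lambda_j^2=\left(1+\frac{(D-1)^2\al}{1-\al}\right)^n\le e^{2cD^2}.
$$
Two independent copies of $J$ meet with probability at most $K^2/n$. So the density averaged over $J$ has variance at most $K^2e^{2cD^2K}/n$, which tends to $0$.

(b) Pass to a subsequence along which $\bP(\corank A=k)$ has a limit $\nu_k$ for every $k$. Choose $L_0$ with $\sum_{k>L_0}\nu_k\le\ep/2$. Then choose a power of two $K$ with $\delta K\ge L_0+r$ and $CK^{-1/3}\le\ep/2$. The event in question forces $\corank A\le L+K$. By Theorem \ref{main thm_minor}, its part with $\corank A\le L_0$ has probability at most $\ep/2+o(1)$. Its part with $L_0<\corank A\le L+K$ satisfies the same bound, by the choice of $L_0$.
\end{proof}

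\subsection{Matrices with a Haar block}
Let $Y_k$ be Haar-random in $\M_k(\zp)$. By \cite{FW89}, the law of $\cok(Y_k)$ converges pointwise to the probability measure $\mu$, and hence also in total variation.

\begin{lem} \label{lem_block}
Let $Z\in\M_n(\zp)$ and $K$-element sets $I,J$ be deterministic. Suppose that $\corank Z[I^c,J^c]=K-k$ with $k\ge1$. Let $X$ have independent Haar-random entries on $I\times J$ and zeros elsewhere.
\begin{enumerate}[label=(\alph*)]
\item $\bP(\cok(Z+X)\in\mc H)\le\bP(\cok(Y_k)\in\mc H)$ for every lower family $\mc H$.
\item If $Z+X$ is invertible with positive probability, then $\cok(Z+X)$ has the law of $\cok(Y_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q$ be the quotient of $\zp^n$ by the columns of $Z$ outside $J$. Let $Q_0\subseteq Q$ be generated by the images of $e_i$, $i\in I$. Then $Q/Q_0=\cok(Z[I^c,J^c])$ needs exactly $K-k$ generators, and
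$$
\cok(Z+X)=Q/\langle w_1+\omega_1,\dots,w_K+\omega_K\rangle.
$$
Here the $w_l\in Q$ are deterministic, and the $\omega_l$ are independent and Haar-random in $Q_0$.

The submodule of $Q/Q_0$ generated by the $w_l$ needs at most $K-k$ generators. By Nakayama's lemma, some $K-k$ of the $w_l$ generate it. Changing the relations by an element of $\mathrm{GL}_K(\zp)$ preserves Haar measure on $Q_0^K$, so we may assume that $w_1,\dots,w_k\in Q_0$. The first $k$ relations are then Haar-random in $Q_0$. Condition on the other $K-k$ relations, and let $Q'$ be the quotient of $Q$ by them.

(a) The module $Q'$ has a presentation with $n$ generators and $n-k$ relations, so it surjects onto $\zp^k$. The image of $Q_0$ in $\zp^k$ is $P\zp^k$ for some $P\in\M_k(\zp)$. Hence $\cok(Z+X)$ has a quotient distributed as $\cok(PY_k)$. A square matrix and its transpose have isomorphic cokernels, so
$$
\cok(PY_k)\cong\cok(Y_k^TP^T)\twoheadrightarrow\cok(Y_k^T)\cong\cok(Y_k).
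$$

(b) The hypothesis shows that $Q$ is generated by $K$ elements. Since $Q$ also surjects onto $\zp^K$, we have $Q\cong\zp^K$. It also shows that $w_{k+1},\dots,w_K$ generate $Q/Q_0$, so they form a basis of $Q/(Q_0+pQ)$. Whatever the $\omega_l$ are, the last $K-k$ relations therefore generate $Q/Q_0$ and are independent in $Q/pQ$. Hence $Q'\cong\zp^k$ and $Q_0\to Q'$ is surjective. The first $k$ relations are thus Haar-random in $Q'$.
\end{proof}

\subsection{Proof of Theorem \ref{main thm} for $c>1$}
We treat both parts at once, using a function $\phi$ on finitely generated $\zp$-modules. For (a), take any $d\ge1$, and let $\phi$ be the indicator of the lower family $\{G:G/p^dG\in\mc H\}$. For (b), choose $d$ with $p^{d-1}H=0$, and let
$$
\phi(G)=\frac{\one_{G=0}}{|\Aut(H)|}-\one_{G\cong H}.
$$
In both cases $|\phi|\le1$, and $\phi(G)$ depends only on $G/p^dG$. There is also an $L$ such that $\phi$ vanishes on modules that need more than $L$ generators. The mean $\mu(\phi)$ is nonnegative, and it is $0$ in case (b). It suffices to prove that
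\begin{equation} \label{eq_goal}
\limsup_{n\to\infty}\bE\,\phi(\cok(A(n)))\le\mu(\phi).
\end{equation}
In case (b) this is the assertion itself. In case (a) we have $\phi\ge\one_{\mc H}$, and $\mu(\phi)\to\mu(\mc H)$ as $d\to\infty$ because $\mu$ is supported on finite groups.

By Lemma \ref{lem_extreme}, we may assume that the $A=A(n)$ are two-point matrices. Pass to a subsequence along which the expectation in \eqref{eq_goal} converges to its upper limit. Fix $\ep>0$, and choose $r\ge1$ such that $\bE\,\phi(\cok(Y_k))\le\mu(\phi)+\ep$ for all $k\ge r$. In the notation of Lemma \ref{lem_block}, we then have
\begin{equation} \label{eq_block}
\bE\,\phi(\cok(Z+X))\le\mu(\phi)+\ep\quad\text{whenever }\corank Z[I^c,J^c]\le K-r.
\end{equation}
In case (a) this is Lemma \ref{lem_block}(a). In case (b), either Lemma \ref{lem_block}(b) applies or $\phi(\cok(Z+X))\le0$ almost surely.

Take $K$ and a further subsequence from Proposition \ref{prop_heavy}(b). Put $\gamma=\ep K^{-1}p^{-d(K+L)}$. Let $Q$ be the quotient of $(\bZ/p^d\bZ)^n$ by the columns of $A'$ outside $J$, and let $q_i\in Q$ be the image of $e_i$. As in \cite[Section 4.2]{JLY26}, we single out the \emph{frequent} values, those that occur at least $\gamma n$ times among $q_1,\dots,q_n$. Let $\mc E$ be the event that
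\begin{enumerate}[label=(\roman*)]
\item $|Q|\le p^{d(K+L)}$;
\item $q_i$ is frequent for every $i\in I$;
\item $\corank A'[I^c,J^c]\le K-r$.
\end{enumerate}
This event depends only on $I$, $J$ and the columns outside $J$. If $\corank A'\le L$, then (i) holds. At most $|Q|\gamma n$ indices have a value that is not frequent, and $I$ is independent of $(A',J)$. So the probability that (i) holds and (ii) fails is at most $\ep$. Proposition \ref{prop_heavy}(b) controls (iii), and we obtain
\begin{equation} \label{eq_E}
\bE\,\phi(\cok(A'))\le\bE\big(\one_{\mc E}\,\phi(\cok(A'))\big)+2\ep+o(1).
\end{equation}

Now condition on $I$, $J$ and the columns outside $J$, and suppose that $\mc E$ holds. Let $X$ be an independent Haar block on $I\times J$, and put $Q_0=\langle q_i:i\in I\rangle$. The columns of $A'$ in $J$ define a random element of $Q^J$, which determines $\phi(\cok(A'))$. Passing to $A'+X$ adds an independent uniform element of $Q_0^J$. This preserves the Fourier coefficients at characters that are trivial on $Q_0^J$, and makes all the others zero.

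Let $(\chi_j)_{j\in J}$ be one of these other characters. Then $\chi_j(q_i)\ne1$ for some $j\in J$ and $i\in I$. Since the $t_{i'j}$ are units, (ii) gives at least $\gamma n$ indices $i'$ for which $\omega=\chi_j(t_{i'j}q_{i'})$ is a nontrivial $p^d$-th root of unity. For such $\omega$ and $D\al\le\frac12$,
$$
|1-D\al+D\al\omega|^2=1-2D\al(1-D\al)(1-\operatorname{Re}\omega)\le1-8D\al p^{-2d}.
$$
By independence of the entries, the Fourier coefficient for $A'$ has absolute value at most $\exp(-4cD\gamma p^{-2d})$. The two laws on $Q^J$ therefore have $\ell^1$-distance at most
$$
p^{dK(K+L)}\exp(-4cD\gamma p^{-2d}).
$$
Choose $D$ so that this is at most $\ep$. Then we may replace $A'$ by $A'+X$ on the right side of \eqref{eq_E}, at a cost of $\ep$. Apply \eqref{eq_block} conditionally on $(A',I,J)$ to obtain
$$
\bE\,\phi(\cok(A'))\le\mu(\phi)+4\ep+o(1).
$$
By Proposition \ref{prop_heavy}(a), the same bound holds for $A$. Since $\ep$ was arbitrary, \eqref{eq_goal} follows. \qed

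\begin{proof}[Proof of Corollary \ref{main cor}]
(a) Suppose that $\bP(\cok(A(n))=0)\to c_p$. Theorem \ref{main thm}(b) gives $\liminf\bP(\cok(A(n))\cong H)\ge\mu(H)$ for every $H$. Since $\mu$ has total mass $1$, each of these probabilities converges to $\mu(H)$. The converse is clear.

(b) For each integer $k\ge0$, the modules with at most $k$ homomorphisms to $G$ form a bounded lower family. By Theorem \ref{main thm}(a),
$$
\liminf_{n\to\infty}\bP(\#\Hom(\cok(A(n)),G)>k)\ge\mu(\{H:\#\Hom(H,G)>k\}).
$$
The right sides sum over $k$ to $s(G)$, because every surjection moment of $\mu$ equals $1$ (see \cite{Woo19}). Fatou's lemma gives the inequality. If the moment converges to $s(G)$, then each probability on the left must converge to its lower bound. For $k=1$ this says that $\bP(\cok(A(n))\ne0)\to1-c_p$, and (a) applies.
\end{proof}

\section{Sharpness of the $1/n$ threshold} \label{Sec5}

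One sequence of integer matrices gives the assertions for $c<1$ in Theorems \ref{main thm} and \ref{main thm_complex}.

\begin{prop} \label{prop_sharp}
Let $0<c<1$ and $u=1+p$. Let $\Xi$ be an $n\times n$ matrix of independent Bernoulli variables of mean $\frac cn$, and put $A(n)=1_n-u\Xi$. This matrix is $\frac cn$-balanced over both $\zp$ and $\bC$. It violates (a) and (b) of Theorem \ref{main thm}, and $\liminf_{n\to\infty}\bP(\det A(n)=1)\ge1-c$.
\end{prop}

\begin{proof}
Each entry takes two values that differ by the unit $u$, so $A(n)$ is balanced. Let $Z_\ell$ be the number of directed cycles of length $\ell\ge1$ in the digraph with adjacency matrix $\Xi$. Fix $\ell_0$. By the standard factorial moment computation, $(Z_\ell)_{\ell\le\ell_0}$ converges in law to independent Poisson variables $Z_\ell^\infty$ with means $c^\ell/\ell$. The union of two distinct cycles that share a vertex has more edges than vertices, so two such cycles of length at most $\ell_0$ occur with probability $O(1/n)$. Also $\bE Z_\ell\le c^\ell/\ell$ for all $n$, and these bounds are summable.

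Letting $\ell_0\to\infty$, we see that all cycles are vertex-disjoint with probability $1-o(1)$. On that event the Leibniz formula gives
$$
\det A(n)=\prod_{\ell\ge1}(1-u^\ell)^{Z_\ell}.
$$
The probability that there is no cycle tends to $\exp(-\sum_\ell c^\ell/\ell)=1-c$, which proves the last assertion.

Let $w_\ell$ be the $p$-adic valuation of $u^\ell-1$, so that $p^{w_\ell}\le p^2\ell$. The valuation of $\det A(n)$ equals $\log_p|\cok(A(n))|$, and it converges in law to $W=\sum_\ell w_\ell Z_\ell^\infty$. Since
$$
\bE\,p^{2W}=\exp\Big(\sum_{\ell\ge1}\frac{c^\ell}{\ell}(p^{2w_\ell}-1)\Big)<\infty,
$$
we have
$$
\lim_{n\to\infty}\bP(|\cok(A(n))|\ge p^k)=O(p^{-2k}).
$$
On the other hand, $|\Aut(\bZ/p^k\bZ)|\le p^k$. Let $\mc H$ be the family of groups of order less than $p^k$. Then $\mu(\mc H)\le1-c_pp^{-k}$, so (a) fails for large $k$. For $H=\bZ/p^k\bZ$, the lower limit in (b) is at most $O(p^{-2k})-(1-c)p^{-k}$, which is negative for large $k$.
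\end{proof}

\section{Extending to complex matrices} \label{Sec6}

Theorem \ref{main thm_minor} and Proposition \ref{prop_heavy} already apply over $\bC$. In place of the Fourier estimate of Section \ref{Sec4}, we use a sparse form of the Littlewood--Offord inequality.

\begin{lem} \label{lem_LO}
Let $b_1,\dots,b_k$ be nonzero complex numbers, and let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables of mean $0<\theta\le\frac12$. Then $\sum_ib_i\xi_i$ takes each value with probability at most $(2k\theta)^{-1/2}$.
\end{lem}

\begin{proof}
Write $\xi_i$ as the product of a Bernoulli variable of mean $2\theta$ and an independent one of mean $\frac12$. Condition on the first factors, and let $S$ be their sum. Project to a real line on which no $b_i$ vanishes. The inequality of Erd\H{o}s \cite{Erd45} then bounds every point probability by $2^{-S}\binom{S}{\lfloor S/2\rfloor}\le(S+1)^{-1/2}$. Finally, $\bE(S+1)^{-1}\le(2k\theta)^{-1}$, and Jensen's inequality applies.
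\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm_complex} for $c>1$]
By Lemma \ref{lem_extreme}, it suffices to show that $\bP(\det A(n)=w_n)\to0$ for two-point matrices $A(n)$ and arbitrary $w_n\ne0$. Pass to a subsequence along which this probability converges to its upper limit. Fix $\ep>0$. Take $K$ and a further subsequence from Proposition \ref{prop_heavy}(b), with $L=0$ and $r=1$. Put $\gamma=\ep/K^2$.

Call $j\in J$ \emph{spread} if at least $\gamma n$ of the cofactors of the $j$-th column of $A'$ are nonzero. This condition depends only on the other columns.

Suppose that $A'$ is invertible and $\corank A'[I^c,J^c]<K$. Then $(A')^{-1}[J,I]\ne0$. Otherwise the vectors $(A')^{-1}e_i$, $i\in I$, would vanish on $J$ and give $K$ independent vectors in the kernel of $A'[I^c,J^c]$. So some position in $I\times J$ has a nonzero cofactor. Since $I$ is independent of $(A',J)$, the probability that this happens while no $j\in J$ is spread is at most $K^2\gamma=\ep$. Hence
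$$
\bP(A'\text{ is invertible and no }j\in J\text{ is spread})\le2\ep+o(1).
$$

Now condition on $J$, fix $j\in J$, and condition on all columns but the $j$-th. If $j$ is spread, then $\det A'$ is an affine function of independent Bernoulli variables of mean $D\al$, with at least $\gamma n$ nonzero coefficients. Lemma \ref{lem_LO} and a union bound over $j\in J$ give
$$
\bP(\det A'=w_n)\le2\ep+K(2cD\gamma)^{-1/2}+o(1).
$$
By Proposition \ref{prop_heavy}(a), the same bound holds for $A(n)$. Letting $D\to\infty$ and then $\ep\to0$ completes the proof.
\end{proof}

\end{document}
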